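\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1.}\ }
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks

\title{The Limits of Persuasive Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the persuasive calibration problem of Feng and Tang, a principal chooses a randomized predictor, within a budget on its $\ell_t$-norm expected calibration error (ECE), to steer an agent who believes the predictions. They give exact polynomial-time algorithms for $t=1$ and $t=\infty$, and remark that these extend to multicalibration. We show that for overlapping groups no such extension exists unless $\mathsf P=\mathsf{NP}$, and we determine what can be computed instead.

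For the $\ell_\infty$-norm ECE, no approximation is possible. At every fixed rational budget in $(0,1/2)$, it is NP-hard to tell whether the principal can induce her preferred action with probability $0.99$ or cannot induce it at all. For the $\ell_1$-norm ECE, exact optimization is NP-hard. However, a $(1-\delta)$-optimal predictor that respects the budget exactly can be found in time $\delta^{-1/2}$ times a polynomial in the input length and $\log(1/\delta)$, and the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis. The NP-hardness and the algorithm extend to every finite integer $t$. All lower bounds hold with a known prior, explicitly listed groups, an event-independent utility, and at most three actions.
\end{abstract}

\section{Introduction}

A decision-maker who cannot inspect a prediction model can still ask that it be \emph{calibrated}: among the cases that receive prediction $p$, the outcome should occur with frequency close to $p$. This requirement leaves the model's designer considerable freedom, and a designer with interests of her own will use it. \citet{FT25} formalize the situation as \emph{persuasive calibration}. They show that the designer's problem has an FPTAS for general $\ell_t$-norm ECE. For the $\ell_1$- and $\ell_\infty$-norm ECE it is a polynomial-size linear program, because predictions that induce the same action can be merged.

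When predictions concern people, one usually asks for more. \emph{Multicalibration} \citep{HKRR18} requires calibration on each of many overlapping groups. \citet[Section 1.3]{FT25} propose this extension of their model. They state, without proof, that their exact computational result (their Theorem 5.1) carries over to it. The statement is plausible. Randomized multicalibrated predictors form a convex set, the truthful predictor always belongs to this set, and for any fixed list of prediction values the problem is a linear program. But merging now fails: two predictions can each be correct on every group while their average is wrong on some. The designer must therefore also choose the prediction values. This leads to our question:
\begin{quote}
\emph{Which algorithmic guarantees for persuasive calibration survive when the predictor must be calibrated on overlapping groups?}
\end{quote}

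\subsection{Our Contributions and Techniques}

Neither exact algorithm survives. Moreover, the two norms that one linear program handles for a single group now have very different complexity. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Error metric & One group \citep{FT25} & Overlapping groups (this paper)\\
\midrule
$\ell_\infty$ & exact, polynomial time & NP-hard to approximate within any factor\\
$\ell_1$ & exact, polynomial time & NP-hard; FPTAS with optimal exponent $1/2$\\
$\ell_t$, $t=2,3,\dots$ & FPTAS & NP-hard; FPTAS\\
\bottomrule
\end{tabular}
\caption{The complexity of the principal's problem.}
\label{tab}
\end{table}

\subsection*{The Principal-Agent Model (Section~\ref{sec:prelim})}
There are finitely many events, each with a known probability and a known expected binary outcome. The principal sees the event and announces a prediction, to which the agent best responds. Our only change to the model of \citet{FT25} is a list of groups of events. The ECE conditional on each group must be at most $\eps$.

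\subsection*{Result I: Inapproximability for $\ell_\infty$-Norm ECE (Section~\ref{sec:inf})}
Fix any rational $\eps\in(0,1/2)$ and any $\eta>0$. We exhibit a fixed agent with three actions, and a principal who earns $1$ from one action and $0$ from the others, for whom it is NP-hard to distinguish $\OPT\ge1-\eta$ from $\OPT=0$ (Theorem~\ref{thm:inf}). The expected outcomes take three fixed values.

\xhdr{Using the prediction as a multiplier}
Consider the masses that the events send to a single prediction $p$. We show that two nested groups impose on these masses exactly one linear inequality, with a coefficient that is quadratic in $p$. By composing such inequalities we obtain coefficients that increase in $p$, decrease in $p$, or are constant to first order. The last kind simulates a linear system. The first two kinds together simulate one nonconvex inequality $y\le w^2$, which is enough to encode satisfiability.

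\subsection*{Result II: Hardness for Finite Norms (Section~\ref{sec:finite})}
For every fixed integer $t\ge1$ and rational $\eps\in[0,1/4)$, exact optimization is NP-hard (Theorem~\ref{thm:finite}). At $\eps=0$ the hard problem is simply to maximize the probability of a prediction of at least $1/2$, subject to perfect multicalibration. It is strongly NP-hard even if every proper group has at most three events and all expected outcomes lie in $\{0,1/2,1\}$. With only two distinct expected outcomes it is solvable in polynomial time (Proposition~\ref{prop:two}).

\subsection*{Result III: The Optimal Accuracy Exponent (Section~\ref{sec:fptas})}
For every finite integer $t$ and arbitrary nonnegative utilities, we give an FPTAS whose dependence on the accuracy is $\delta^{-1/2}$, up to logarithmic factors (Theorem~\ref{thm:fptas}). It never exceeds the budget, even when the budget is zero. For $t=1$, and for $\eps=0$, the reduction of Result~II shows that the exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

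\xhdr{Residual-preserving rounding}
When we move a prediction to a grid point, we rescale each event's mass so that its signed contribution to the bias is unchanged. This preserves the total bias of all groups at once, however they overlap. For finite $t$, the remaining error is absorbed by predicting truthfully with a small probability. A constraint on the maximum error gains nothing from this step, which explains the contrast with Result~I.

\subsection{Discussions}

\xhdr{The definition of multicalibration}
\citet{FT25} do not fix an error measure for multicalibration, and several are in use. Our zero-budget lower bound applies to every measure that vanishes exactly on the perfectly multicalibrated predictors. It does not concern weaker requirements, such as unbiasedness on each group conditional only on the agent's action.

\xhdr{Exceeding the budget}
Theorem~\ref{thm:inf} treats the budget as a hard constraint, as \citet{FT25} do. This is necessary. Take an $\eta$-grid that includes the agent's indifference points. Rounding predictions to an adjacent grid point loses no payoff and adds at most $\eta$ to each group's $\ell_\infty$ error. So a linear program of size polynomial in $1/\eta$ attains payoff at least $\OPT$ with error at most $\eps+\eta$. Our theorem shows that this excess cannot be efficiently removed, whatever fraction of the payoff one gives up.

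\subsection{Open Questions and Future Directions}
For $t>1$ and a fixed positive budget, our reduction shows only that the accuracy exponent is at least $1/(2t)$, against the upper bound $1/2$. Our reductions also use many groups, and it would be useful to classify the overlap patterns that permit an exact algorithm. Finally, we do not know how well the $\ell_\infty$ problem can be approximated when the agent has two actions.

\subsection{Additional Related Work}
The closest work is \citet{FT25}. \citet{JP24} connect calibrated forecasting with Bayesian persuasion. \citet{TZFW25} give oracle-efficient algorithms for a sender constrained by decision calibration, allowing an additive violation of the constraint. Recent work on multicalibration studies the sample complexity of finding some multicalibrated predictor \citep{CLNR26,NR26}, which is a trivial task under our full-information assumption.

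Earlier hardness results for calibration have other sources. \citet{KMR17} and \citet{Q26} prove hardness for problems about deterministic predictors, where indivisible events must be partitioned. \citet{O26} shows that evaluating the multicalibration error of a given predictor can be NP-hard. Here events are divisible and the groups are listed, so evaluation is easy. \citet{DDHLS25} show that the distance to multicalibration is discontinuous in the ground truth, which obstructs auditing from samples.

We use several ideas from optimization. That a single concave square makes linear programming NP-hard is due to \citet{PV91}; see also \citet{M96}. The recursion in Lemma~\ref{lem:parabola} is a form of the tent-map expansion of the square used by \citet{Y17} and \citet{BHH22}. A geometric grid around the expected outcomes appears in \citet{FT25}. Obtaining $\delta^{-1/2}$ grid points from a second-order error bound goes back at least to \citet{V92}.

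\section{Preliminaries}\label{sec:prelim}

\xhdr{Environment and utilities}
Event $i\in[n]$ has probability $\lambda_i>0$ and expected outcome $\theta_i\in[0,1]$. Let $\Theta$ be the set of values $\theta_i$. A predictor assigns to each event a distribution $f_i$ over predictions in $[0,1]$. The agent has finitely many actions. Given prediction $p$, he takes an action that is optimal for a $\mathsf{Bern}(p)$ outcome. The principal's resulting \emph{indirect utility} under event $i$ is $U_i(p)\ge0$, and her payoff is $\sum_i\lambda_i\Ex_{p\sim f_i}[U_i(p)]$. As in \citet{FT25}, ties favor the principal, so that each $U_i$ is upper semicontinuous and is constant between consecutive indifference points of the agent. The utility is \emph{event-independent} if all $U_i$ equal one function $U$.

\xhdr{Multicalibrated predictors}
A \emph{pool} is a pair $(p,\mu)$ consisting of a prediction $p$ and a vector of masses $\mu\in\R^n_{\ge0}$. For $S\subseteq[n]$, write $\mu(S)=\sum_{i\in S}\mu_i$. The \emph{residual} and the \emph{cost} of the pool on $S$ are
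\[
R_S=\sum_{i\in S}\mu_i(\theta_i-p),\qquad
\cost_S=\mu(S)\left|\frac{R_S}{\mu(S)}\right|^t,
\]
with $\cost_S=0$ if $\mu(S)=0$. A predictor has one pool for each prediction, given by $\mu_i(p)=\lambda_i\frac{df_i}{d\pi}(p)$, where $\pi$ is a measure dominating all $f_i$. For finitely supported predictors we take $\pi$ to be counting measure on the support.

\begin{definition}[Multicalibration]
Let $\G$ be a family of nonempty subsets of $[n]$, called \emph{groups}, that contains the whole population $[n]$. For $t<\infty$, a predictor is \emph{$(\eps,\ell_t)$-multicalibrated} if
\[
\int\cost_S\,d\pi\le\eps^t\lambda(S)\qquad\text{for all }S\in\G.
\]
It is \emph{$(\eps,\ell_\infty)$-multicalibrated} if $|R_S|\le\eps\mu(S)$ for all $S\in\G$ and $\pi$-almost all $p$.
\end{definition}

Equivalently, the $\ell_t$-norm ECE conditional on each group is at most $\eps$. The case $\G=\{[n]\}$ is persuasive calibration. Groups other than $[n]$ are called \emph{proper}.

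\xhdr{Principal's problem}
Let $\OPT$ be the supremum of the payoff over $(\eps,\ell_t)$-multicalibrated predictors. The input lists all events, groups and utilities, with rational entries, and $|\mathcal I|$ denotes its bit length. The constraints are unchanged when $\lambda$ is scaled, so our constructions specify unnormalized \emph{weights}.

We build predictors from finite lists of pools whose masses sum to at most $\lambda$. The unused mass of each event $i$ receives the truthful prediction $\theta_i$, which has zero residual and nonnegative utility. Pools with equal predictions are then merged. For fixed $p$, the function $\cost_S$ is convex and positively homogeneous in $\mu$, so merging does not increase total cost. Merging also preserves the inequalities $|R_S|\le\eps\mu(S)$. It therefore suffices to check the constraints on the list.

\xhdr{Complexity assumption}
SETH \citep{IP01} implies that, for every $\eta>0$, satisfiability of CNF formulas $\varphi$ with $N$ variables cannot be decided in time $2^{(1-\eta)N}\poly(|\varphi|)$. We assume that clauses are nonempty and mention each variable at most once.

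\section{Encoding Satisfiability by a Parabola}\label{sec:parabola}

Both reductions start from a linear system that can reach the parabola $y=w^2$ only if a given formula is satisfiable. We need the system to have unit coefficients and to tolerate small errors.

\begin{definition}[Sum system]
A \emph{sum system} has a set $V$ of nonnegative variables, a distinguished variable $h\in V$, and equations $x(B)=x(C)$, where $B,C\subseteq V$ are disjoint and nonempty and $|B|+|C|\le3$. The set $V\setminus\{h\}$ is partitioned into pairs $\{v,\bar v\}$, and the equations include $x_v+x_{\bar v}=x_h$ for every pair. The \emph{violation} $\xi$ of $x\in\R^V_{\ge0}$ is the sum of $|x(B)-x(C)|$ over all equations.
\end{definition}

We write $E$ for the number of equations, and we identify named variables with their values.

\begin{lemma}[Parabola lemma]\label{lem:parabola}
Given a CNF formula $\varphi$ with $N$ variables, let $\gamma=4^{-N-2}/N$. In polynomial time one can construct a sum system, with variables including $h,w,y,y'$, such that:
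\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, then for some $\omega\in[\frac14,\frac34]$ there are two exact solutions with $h=1$, $y=w^2$ and $y'=(1-w)^2$. One has $w=\omega$ and the other has $w=1-\omega$.
\item[(ii)] If $\varphi$ is unsatisfiable, then every $x\ge0$ with $h=1$ and $\xi\le1$ satisfies
\[
|w-\tfrac12|\le\tfrac14+\xi,\qquad y\ge w^2+\gamma-8\xi,\qquad y'\ge(1-w)^2+\gamma-8\xi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_N$ be the Boolean variables. For $j\in[N+1]$ put $c_j=2^{j-N-4}$, so that $\sum_jc_j<1/4$ and $\gamma=4c_1^2/N$. Introduce nonnegative variables $a_j,b_j$ for $j\in[N+1]$, and a nonnegative slack variable $r_K$ for each clause $K$. Use the abbreviations
\[
d_0=0,\qquad d_j=a_j-b_j,\qquad Q=\sum_{j=1}^{N+1}(c_j^2h+2c_jd_{j-1}).
\]
Consider the equations
\begin{align}
a_j+b_j&=c_jh+d_{j-1}&&(j\in[N+1]),\label{eq:fold}\\
\sum_{X_j\in K}a_j+\sum_{\neg X_j\in K}b_j&=c_1h+r_K&&(K\text{ a clause}),\label{eq:clause}\\
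w&=h/2+d_{N+1},\label{eq:w}\\
y=h/4+d_{N+1}+Q,\qquad y'&=h/4-d_{N+1}+Q.\label{eq:y}
\end{align}

\xhdr{Conversion to a sum system}
Move negative terms across, so that each side is a sum of terms $2^{-k}v$ with $v$ a variable and $0\le k=O(N)$. For each term, make a fresh copy of $v$ and halve it $k$ times. A halving of $v'$ uses fresh variables $u,u'$ and the equations $v'=u+u'$ and $u=u'$. Add the terms on each side using fresh partial sums, and equate the two totals. Finally, give every variable $v\ne h$ a fresh partner $\bar v$ with $v+\bar v=h$.

None of these operations amplifies an additive error, and different equations in \eqref{eq:fold}--\eqref{eq:y} use disjoint sets of new equations. Hence the absolute errors in \eqref{eq:fold}--\eqref{eq:y} sum to at most $\xi$.

\xhdr{Statement (i)}
Fix a satisfying assignment and set $h=1$. Define $d_j=\pm(c_j+d_{j-1})$. For $j\le N$ take the plus sign exactly when $X_j$ is true, and for $j=N+1$ take either sign. By induction $|d_j|\le2c_j-c_1$, and so $c_j+d_{j-1}\ge c_1$. Let $a_j,b_j$ be the positive and negative parts of $d_j$. Then \eqref{eq:fold} holds. Every true literal contributes at least $c_1$ to \eqref{eq:clause}, so the slacks are nonnegative. The sum $Q$ telescopes to $d_{N+1}^2$, which gives $y=w^2$ and $y'=(1-w)^2$. The two choices of the last sign give values of $w$ in $[\frac14,\frac34]$ that sum to one.

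After negative terms are moved, the sides of \eqref{eq:fold}--\eqref{eq:y} are at most $\frac38$, $\frac12$, $\frac34$ and $\frac12+3\sum_jc_j^2<1$, respectively. So all copies and partial sums lie in $[0,1]$, and all partners are nonnegative.

\xhdr{Statement (ii)}
Every variable is at most $1+\xi\le2$. Let $e_j$, $e_K$ and $e_w$ be the absolute errors in \eqref{eq:fold}, \eqref{eq:clause} and \eqref{eq:w}. The bound on $w$ follows from $|d_j|\le a_j+b_j\le c_j+|d_{j-1}|+e_j$. Since $a_j+b_j\le4$,
\[
(c_j+d_{j-1})^2\ge(a_j+b_j)^2-8e_j=d_j^2+4a_jb_j-8e_j.
\]
Summing over $j$ gives $Q\ge d_{N+1}^2+4\sum_ja_jb_j-8\sum_je_j$.

Set $X_j$ to true when $a_j\ge b_j$. Some clause $K$ is false under this assignment, and each term on the left of its equation equals $\min\{a_j,b_j\}$. By Cauchy--Schwarz,
\[
4\sum_ja_jb_j\ge4\sum_{j\le N}\min\{a_j,b_j\}^2\ge\frac4N\max\{c_1-e_K,0\}^2\ge\gamma-8e_K.
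\]
Also $(\frac12+d_{N+1})^2\ge w^2-4e_w$ and $(\frac12-d_{N+1})^2\ge(1-w)^2-4e_w$. Substituting into \eqref{eq:y} proves both remaining inequalities, because each error appears with coefficient at most $8$.
\end{proof}

\section{Inapproximability for \texorpdfstring{$\ell_\infty$}{L-infinity}-Norm ECE}\label{sec:inf}

\begin{theorem}[No approximation for $\ell_\infty$-norm ECE]\label{thm:inf}
For every rational $\eps\in(0,1/2)$ there are a three-element set $\Theta$ and a closed interval $I$ with the following property. Consider instances with $\ell_\infty$ budget $\eps$, expected outcomes in $\Theta$, and utility $U(p)=\mathbf 1\{p\in I\}$. For every fixed $\eta\in(0,1)$, it is NP-hard to distinguish
\[
\OPT\ge1-\eta\qquad\text{from}\qquad\OPT=0.
\]
This holds even if the sizes of the proper groups are bounded by a constant depending only on $\eps$.
\end{theorem}

Throughout this section, let
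\[
\rho=\frac{1-2\eps}{3},\qquad p_0=\eps+\rho,\qquad I=\Big[p_0,\ p_0+\frac{\rho}{100}\Big],\qquad\Theta=\Big\{0,\ 1-\frac{4\rho}{3},\ 1\Big\}.
\]
The utility $U$ arises when the agent's three actions have expected utilities $p_0-p$, $0$ and $p-p_0-\rho/100$, and the principal values only the second. An event is \emph{low} if $\theta_i=0$. A pool \emph{respects} a group $S$ if $|R_S|\le\eps\mu(S)$.

Section~\ref{sub:gadget} shows how groups impose inequalities on the masses of low events. Section~\ref{sub:onepool} uses these inequalities to make the existence of a single nonzero pool in $I$ hard to decide. Section~\ref{sub:infproof} adds the prior.

\subsection{Inequalities from Nested Groups}\label{sub:gadget}

Write $p\in I$ as $p=p_0+\rho s$ with $0\le s\le1/100$. Define
\begin{gather*}
\alpha=(1+s)(1-\tfrac s2)=1+\tfrac s2-\tfrac{s^2}2,\qquad
\beta=(1+s)(1-\tfrac{3s}2)=1-\tfrac s2-\tfrac{3s^2}2,\\
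\nu=\alpha\beta=1-\tfrac94s^2-\tfrac12s^3+\tfrac34s^4.
\end{gather*}
In this range,
\begin{equation}\label{eq:est}
\alpha+\beta\le2,\qquad1-3s^2\le\nu\le1,\qquad\nu^{-2}\le1+7s^2.
\end{equation}

\begin{definition}[Implementable coefficient]
A continuous function $f:I\to\R_{>0}$ is \emph{implementable} if the following holds. For any disjoint nonempty sets $B,C$ of low events, one can add $O(1)$ new events with expected outcomes in $\Theta$, and $O(1)$ groups made of new events and members of $B\cup C$, such that for all $p\in I$ and all masses $x\ge0$ on $B\cup C$:
\begin{enumerate}
\item[(i)] $x$ extends to a pool at $p$ respecting the new groups if and only if $f(p)\,x(C)\le x(B)$;
\item[(ii)] in every such extension, each new event has mass $O(x(B))$.
\end{enumerate}
The constants depend only on $f$ and $\eps$.
\end{definition}

\begin{lemma}\label{lem:gadget}
For every positive rational $r$, the functions $r\alpha\nu$, $r\beta\nu$ and $r\nu^2$ are implementable.
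\end{lemma}

\begin{proof}
Let $e$ be a new event with expected outcome $\theta\in\Theta\setminus\{0\}$. Note that $\eps<p<\theta-\eps$ for $p\in I$. If $A$ is a set of low events, a pool respects $A\cup\{e\}$ if and only if
\begin{equation}\label{eq:ratio}
r^-x(A)\le\mu_e\le r^+x(A),\qquad\text{where}\quad
r^-=\frac{p-\eps}{\theta-p+\eps},\quad r^+=\frac{p+\eps}{\theta-p-\eps}.
\end{equation}
Add the groups $B\cup\{e\}$ and $B\cup C\cup\{e\}$. A suitable $\mu_e$ exists exactly when $r^-(x(B)+x(C))\le r^+x(B)$, that is, when
\[
\kappa_\theta(p)\,x(C)\le x(B),\qquad\text{where}\quad
\kappa_\theta(p)=\frac{r^-}{r^+-r^-}=\frac{(p-\eps)(\theta-p-\eps)}{2\eps\theta}.
\]
Moreover $\mu_e\le r^+x(B)$. So $\kappa_\theta$ is implementable. We have $p-\eps=\rho(1+s)$, and $\theta-p-\eps$ is $2\rho(1-\frac s2)$ or $\frac{2\rho}3(1-\frac{3s}2)$. Thus the two functions $\kappa_\theta$ are positive rational multiples of $\alpha$ and $\beta$.

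Next, let $f,g$ be implementable, and let $D$ be a set of $M$ new low events. Imposing $f\,x(C)\le x_d$ for all $d\in D$, together with $g\,x(D)\le x(B)$, implements $Mfg$. Imposing $f\,x(C)\le x(D)$, together with $g\,x_d\le x(B)$ for all $d\in D$, implements $fg/M$. In both cases $x(D)=O(x(B))$, which gives property (ii). Applying these operations in turn implements any positive rational multiple of a product of three or more implementable functions. This covers $\alpha\nu=\alpha^2\beta$, $\beta\nu=\alpha\beta^2$ and $\nu^2=\alpha^2\beta^2$.
\end{proof}

\subsection{Finding One Pool Is Hard}\label{sub:onepool}

Take the sum system of Lemma~\ref{lem:parabola}. Let $\sigma=2^{-L}$, where $L$ is a sufficiently large constant multiple of $N+\lceil\log_2E\rceil$. In particular, we require $3\sigma\le\min\{\eps/2,1/100\}$.

Create one low event for each variable in $V$, and further low events $h',q,w_1,\dots,w_L,y_1,\dots,y_L$. We identify each low event with its mass, and put $w_0=w$ and $y_0=y$. Use Lemma~\ref{lem:gadget}, with separate new events each time, to impose
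\begin{align}
\nu^2x(B)&\le x(C),&\nu^2x(C)&\le x(B)&&\text{for each equation }x(B)=x(C),\label{g1}\\
2\nu^2w_j&\le w_{j-1},&\tfrac12\nu^2y_{j-1}&\le y_j&&\text{for }j\in[L],\label{g2}\\
\nu^2h'&\le h,&\alpha\nu h&\le h'+w_L,\label{g3}\\
\beta\nu w&\le q,&\nu^2(q+y_L)&\le w.\label{g4}
\end{align}
We call all these events and groups the \emph{core}. To first order in $s$, \eqref{g3} says $s/2\le\sigma w/h$ and \eqref{g4} says $\sigma y\le sw/2$. Eliminating $s$ leaves $yh\le w^2$. The next lemma makes this precise.

\begin{lemma}\label{lem:onepool}
If $\varphi$ is satisfiable, some pool with $p\in I\cap[p_0,p_0+\eps/2]$ respects the core groups, has $h=1$, and has all masses at most an integer constant $C_\eps$. If $\varphi$ is unsatisfiable, every pool with $p\in I$ that respects the core groups is zero on the core.
\end{lemma}

\begin{proof}
Suppose $\varphi$ is satisfiable, and take an exact solution with $h=1$ and $y=w^2$. By continuity there is $s\in[0,3\sigma]$ with $\alpha=1+\sigma w$. Then $\beta\le1-\sigma w$ by \eqref{eq:est}. Set
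\[
w_j=2^{-j}w,\qquad y_j=2^{-j}y,\qquad h'=1,\qquad q=w-\sigma w^2.
\]
Since $\nu\le1$, all of \eqref{g1}--\eqref{g4} hold. These masses are at most $1$, and Lemma~\ref{lem:gadget} supplies bounded masses for the other core events.

Now suppose $\varphi$ is unsatisfiable, and consider a pool with $p\in I$ that respects the core groups. If $h=0$, then \eqref{g1} for the partner equations makes every variable in $V$ zero. Then \eqref{g3} and \eqref{g4} give $h'=q=y_L=0$, and \eqref{g2} gives $w_j=y_j=0$ for all $j$. The remaining core events vanish by property (ii).

It remains to exclude $h>0$. Scale so that $h=1$. Below, all implicit constants are absolute. By \eqref{g1}, every variable in $V$ is at most $\nu^{-2}\le2$. By \eqref{g2},
\begin{equation}\label{eq:chains}
w_L\le\sigma\nu^{-2L}w,\qquad y_L\ge\sigma\nu^{2L}y.
\end{equation}
By \eqref{g3}, \eqref{g4} and \eqref{eq:est},
\begin{equation}\label{eq:two}
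w_L\ge\alpha\nu-\nu^{-2}\ge\frac s2-11s^2,\qquad
y_L\le(\nu^{-2}-\beta\nu)\,w\le\Big(\frac s2+12s^2\Big)w.
\end{equation}

We first show that $s$ is small. Since $\nu^{-2}\le2^{1/4}$, \eqref{eq:chains} gives $w_L\le2\sigma^{3/4}$. Since $s\le1/100$, \eqref{eq:two} gives $w_L\ge s/3$. Hence $s^2\le36\sigma^{3/2}$, and so $\nu^{\pm2L}=1+O(L\sigma^{3/2})=1+O(\sigma^{1/2})$.

With these bounds, \eqref{eq:chains} and \eqref{eq:two} become
\[
\frac s2\le\sigma w+O(\sigma^{3/2}),\qquad\sigma y\le\frac s2\,w+O(\sigma^{3/2}).
\]
Therefore $y\le w^2+O(\sigma^{1/2})$. Also, by \eqref{g1}, the violation of the sum system is $\xi=O(Es^2)=O(E\sigma^{3/2})$. For our choice of $L$, this gives $\xi\le1$ and $y<w^2+\gamma-8\xi$, contradicting Lemma~\ref{lem:parabola}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}\label{sub:infproof}

\begin{proof}
Give every core event weight $C_\eps$. Define the positive rational constants
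\[
e^*=\frac{p_0+\eps}{1-p_0-\eps},\qquad z^*=\frac{1-p_0}{p_0}\,e^*-1.
\]
For $k\in[M]$, add a low event $z_k$ of weight $z^*$, an event $e_k$ of weight $e^*$ and expected outcome $1$, and the groups $\{h,e_k\}$ and $\{h,z_k,e_k\}$. Unless the weighted mean outcome of these $2M$ events is already $p_0$, add one \emph{balancing} event, with expected outcome $0$ or $1$, whose weight brings the mean to $p_0$. It belongs to no proper group. Choose $M=\poly(|\varphi|)$ so that the core has probability at most $\min\{\eta,\eps/2\}$.

Suppose $\varphi$ is satisfiable. Take the pool of Lemma~\ref{lem:onepool} and add to it the full weight of every event outside the core. For $\theta=1$ and $p\in[p_0,p_0+\eps/2]\cap I$ we have $r^-\le p_0/(1-p_0)$ and $r^+\ge e^*$. Thus $r^-(1+z^*)\le e^*\le r^+$, and the new proper groups are respected by \eqref{eq:ratio}. The core makes up at most an $\eps/2$ fraction of the pool. So the pool's mean outcome is within $\eps/2$ of $p_0$, and hence within $\eps$ of $p$. The group $[n]$ is therefore respected too. Predicting the remaining mass truthfully gives $\OPT\ge1-\eta$.

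Suppose $\varphi$ is unsatisfiable, and take any pool with $p\in I$ that respects all groups. It vanishes on the core by Lemma~\ref{lem:onepool}. Since $h=0$, \eqref{eq:ratio} makes it vanish on each $e_k$, and then on each $z_k$. Only the balancing event is left. Its expected outcome is more than $\eps$ away from $p$, so the group $[n]$ forces its mass to be zero. Hence every feasible predictor gives $I$ probability zero, and $\OPT=0$.
\end{proof}

\section{Hardness for Finite Norms}\label{sec:finite}

\begin{theorem}[Lower bounds for $\ell_t$-norm ECE]\label{thm:finite}
Fix an integer $t\ge1$ and a rational $\eps\in[0,1/4)$. Consider instances with event-independent utility, at most three actions, and proper groups of size at most four.
\begin{enumerate}
\item[(i)] It is NP-hard to decide whether $\OPT$ is at least a given rational. Unless $\mathsf P=\mathsf{NP}$, no algorithm approximates $\OPT$ within a factor $1-\delta$ in time $\poly(|\mathcal I|,\log(1/\delta))$.
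\item[(ii)] Suppose $t=1$ or $\eps=0$. Under SETH, for every $\eta>0$, no algorithm approximates $\OPT$ within a factor $1-\delta$ in time $\delta^{-1/2+\eta}\poly(|\mathcal I|)$.
\end{enumerate}
For $\eps=0$, both statements hold with $U(p)=\mathbf 1\{p\ge1/2\}$, $\Theta=\{0,1/2,1\}$, weights in $\{1,2,8\}$, and proper groups of size at most three.
\end{theorem}

We treat $\eps=0$ first, and then add events on which the principal prefers to spend any positive budget. Payoffs in this section use unnormalized weights.

\subsection{Zero Budget}\label{sub:zero}

Take the sum system of Lemma~\ref{lem:parabola}. For each $v\in V$, create events $v^0$ and $v^1$ with expected outcomes $0$ and $1$. Add events $g$ and $g^1$ with expected outcomes $1/2$ and $1$. The proper groups are:
\begin{itemize}
\item $\{v^0,v^1\}$ for each $v\in V$;
\item $\{v^0:v\in B\}\cup\{v^1:v\in C\}$ for each equation $x(B)=x(C)$;
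\item $\{(y')^0,g^1\}$ and $\{g,g^1\}$.
\end{itemize}
Event $y^1$ has weight $1$, event $g$ has weight $2$, and all others have weight $8$. Let $U(p)=\mathbf 1\{p\ge1/2\}$, which needs two actions. Let $\Lambda$ be the total weight of events with positive expected outcome, and put
\[
c=\frac{|V|+1}{2},\qquad c'=\frac{c}{1+\gamma},\qquad H=500\,cE.
\]
For a pool $(p,\mu)$, define
\[
x_v=\mu(v^0),\qquad T=\mu(y^1)+\tfrac12\mu(g),\qquad\Res=\sum_{S\text{ proper}}|R_S|.
\]
The principal wants to give high predictions to the events $v^0$. The quantity $T$ measures her use of the two scarce events, and it integrates to $2$ under any predictor.

For $p\in[\frac12,1]$, put $z=(1-p)/p\in[0,1]$. An event with expected outcome $0$, $\frac12$ or $1$ contributes to $R_S/p$ its mass multiplied by
\begin{equation}\label{eq:contrib}
-1,\qquad-\frac{1-z}{2},\qquad\text{or}\qquad z,
\end{equation}
respectively.

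\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, some perfectly multicalibrated predictor has payoff $\Lambda+2c$.
\end{lemma}

\begin{proof}
For each of the two solutions in Lemma~\ref{lem:parabola}(i), form a pool with $z=w$, that is, with $p=1/(1+w)>1/2$. Its masses are
\[
\mu(v^0)=x_v,\qquad\mu(v^1)=\frac{x_v}{w},\qquad\mu(g^1)=\frac{y'}{w},\qquad\mu(g)=\frac{2y'}{1-w}.
\]
By \eqref{eq:contrib}, every proper group has residual zero. So does $[n]$, which is the disjoint union of the groups $\{v^0,v^1\}$ and $\{g,g^1\}$. We have $\mu(y^1)=w$ and $\mu(g)=2(1-w)$. Since the two values of $w$ sum to one, the two pools exactly exhaust $y^1$ and $g$. Each pool uses at most $4$ of any other event. Predict the rest truthfully. All events with positive expected outcome then earn utility $1$. Each pool also has $x(V)=c$, by the partner equations.
\end{proof}

\begin{lemma}\label{lem:no}
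If $\varphi$ is unsatisfiable, every pool with $p\in[\frac12,1]$ satisfies $x(V)\le c'T+H\Res$.
\end{lemma}

\begin{proof}
By \eqref{eq:contrib} and $p\ge\frac12$, the vector $x$ violates each equation by at most $2\Res$. Likewise,
\[
y\le z\mu(y^1)+2\Res,\qquad y'\le(1-z)\,\frac{\mu(g)}2+2\Res.
\]
Let $\bar\xi=2E\Res$, which is at least both $\xi$ and $2\Res$. We claim that
\begin{equation}\label{eq:T}
T\ge(1+\gamma)h-225\bar\xi.
\end{equation}
We may assume that the right side is positive, and scale so that $h=1$. Call the right side $F$. Then $\bar\xi<1/20$, so Lemma~\ref{lem:parabola}(ii) gives $w\in[\frac15,\frac45]$ and
\[
z\mu(y^1)\ge w^2+\gamma-9\bar\xi\ge Fw^2,\qquad
(1-z)\,\frac{\mu(g)}2\ge(1-w)^2+\gamma-9\bar\xi\ge F(1-w)^2.
\]
In particular $0<z<1$. By Cauchy--Schwarz,
\[
T\ge F\left(\frac{w^2}{z}+\frac{(1-w)^2}{1-z}\right)\ge F,
\]
which proves \eqref{eq:T}. The partner equations give $x(V)\le ch+\bar\xi$. Combining the two bounds yields $x(V)\le c'T+226c\bar\xi\le c'T+H\Res$.
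\end{proof}

A perfectly multicalibrated predictor has $\Res=0$ almost everywhere. Integrating Lemma~\ref{lem:no} shows that, if $\varphi$ is unsatisfiable,
\begin{equation}\label{eq:gapzero}
\OPT\le\Lambda+2c'\le\Lambda+2c-\gamma.
\end{equation}

\subsection{Positive Budget}

Let $0<\eps<1/4$. Halve the expected outcomes of the events above, which we now call \emph{old}. Add to each proper group $S$ a private event $b_S$ with expected outcome $3/4$. Choose its weight to be a $(4\eps)^t$ fraction of the weight of the enlarged group. We still call this group $S$, so that
\begin{equation}\label{eq:burn}
\eps^t\lambda(S)=4^{-t}\lambda(b_S).
\end{equation}
Let $\mathcal B$ be the set of all events $b_S$. Add one more event $o$, in no proper group, with expected outcome $1$ and weight $\eps^{-t}\lambda(\mathcal B)$. Sums over $S$ below range over proper groups. Define
\[
\tau=\frac{\gamma}{4H\sum_S\lambda(S)},\qquad W=12H\tau^{1-t},\qquad
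U(p)=\begin{cases}0&p<1/4,\\1&1/4\le p<1,\\W&p=1.\end{cases}
\]
This utility arises from three actions with expected agent utilities $0$, $p-\frac14$ and $2p-\frac54$. Let
\[
P^*=\Lambda+2c+W\lambda(\mathcal B\cup\{o\}).
\]

\begin{lemma}\label{lem:positive}
If $\varphi$ is satisfiable, then $\OPT\ge P^*$. Otherwise $\OPT\le P^*-\gamma/2$.
\end{lemma}

\begin{proof}
If $\varphi$ is satisfiable, use the predictor of Lemma~\ref{lem:yes} on the old events, with all predictions halved. Predict $1$ on $\mathcal B\cup\{o\}$. Each proper group meets its budget by \eqref{eq:burn}. The cost on $[n]$ is at most $4^{-t}\lambda(\mathcal B)\le\eps^t\lambda(o)$. The payoff is $P^*$.

Suppose $\varphi$ is unsatisfiable. Let $A$ be the set of old events with positive expected outcome. We claim that every pool satisfies
\begin{equation}\label{eq:dual}
U(p)\mu([n])\le\mu(A)+c'T+W\mu(o)+\frac W4\mu(\mathcal B)+\frac{3W}4\sum_S4^t\cost_S+2H\tau\sum_S\mu(S).
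\end{equation}
For $p<1/4$ the left side is zero.

For $p=1$, every old event is at distance at least $1/2$ from $p$. So $4|R_S|\ge\mu(b_S)+2\mu(S\setminus\{b_S\})\ge\mu(S)$, and hence
\[
4^t\cost_S\ge4|R_S|\ge\mu(b_S)+2\mu(S\setminus\{b_S\}).
\]
Every old event lies in a proper group, so \eqref{eq:dual} follows.

For $1/4\le p<1$, let $\Res'=\sum_S|R_{S\setminus\{b_S\}}|$. Then $x(V)\le c'T+2H\Res'$. For $p\le1/2$ this is Lemma~\ref{lem:no}, applied at prediction $2p$ in the original instance. For $p>1/2$ all old events lie below $p$, and the groups $\{v^0,v^1\}$ alone give $x(V)\le2\Res'$. Next,
\[
\Res'\le\mu(\mathcal B)+\sum_S|R_S|,\qquad|R_S|\le\tau\mu(S)+\tau^{1-t}\cost_S.
\]
The last inequality follows by considering whether $|R_S|\le\tau\mu(S)$. Together these give
\[
x(V)+\mu(\mathcal B)\le c'T+(2H+1)\mu(\mathcal B)+2H\tau^{1-t}\sum_S\cost_S+2H\tau\sum_S\mu(S).
\]
Since $U(p)=1$ and $\tau\le1$, the choice of $W$ yields \eqref{eq:dual}.

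Integrate \eqref{eq:dual} over a feasible predictor. By \eqref{eq:burn}, $\int4^t\cost_S\,d\pi\le\lambda(b_S)$. The payoff is therefore at most $\Lambda+2c'+W\lambda(\mathcal B\cup\{o\})+\gamma/2\le P^*-\gamma/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Both instances are constructed in polynomial time. For $\eps=0$, Lemma~\ref{lem:yes} and \eqref{eq:gapzero} separate satisfiable from unsatisfiable formulas by a relative gap of at least $\gamma/\poly(|\varphi|)$. For $\eps>0$ we have $P^*\le\gamma^{1-t}\poly(|\varphi|)$, so Lemma~\ref{lem:positive} gives a relative gap of at least $\gamma^t/\poly(|\varphi|)$. Taking $\delta$ to be half the gap decides satisfiability, and $\log(1/\delta)$ is polynomial. This proves (i).

If $t=1$ or $\eps=0$, then $1/\delta\le4^N\poly(|\varphi|)$. An algorithm as in (ii), where we may assume $\eta<1/2$, would decide satisfiability in time $2^{(1-2\eta)N}\poly(|\varphi|)$. This contradicts SETH.
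\end{proof}

\section{FPTAS with the Optimal Accuracy Exponent}\label{sec:fptas}

\begin{theorem}[FPTAS for finite norms]\label{thm:fptas}
Given an instance with arbitrary groups and nonnegative principal utilities, an integer $t\ge1$, a rational $\eps\in[0,1]$, and $\delta\in(0,1)$, one can compute an $(\eps,\ell_t)$-multicalibrated predictor with payoff at least $(1-\delta)\OPT$ in time
\[
\delta^{-1/2}\cdot\poly(|\mathcal I|,t,\log(1/\delta)).
\]
\end{theorem}

We first round to a grid with about $\delta^{-1/2}$ points. We then optimize over the grid in time linear in its size.

\subsection{Discretization and Residual-Preserving Rounding}

Let $Z$ consist of $0$, $1$, the values in $\Theta$, and the agent's indifference points. A \emph{cell} is an open interval between consecutive points of $Z$. Let $\Delta$ be the smallest length of a cell. Each $U_i$ is constant on a cell and is at least as large at its endpoints.

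Choose $\eta$ so that $1/\eta$ is an integer in $[2t/\sqrt\delta,4t/\sqrt\delta]$. Let $J\ge2$ be the least integer with $2^{-J}\le\eta^2\eps^t$ if $\eps>0$, or with $2^{-J}\le\eta^2\Delta/2$ if $\eps=0$.

\begin{definition}[Grid]
For each cell $(z,z+\ell)$ and each $j\in[J-1]$, divide $[z+2^{-j-1}\ell,\,z+2^{-j}\ell]$ into $1/\eta$ equal \emph{inner pieces}. Do the same symmetrically from the other endpoint. The two remaining intervals, of length $2^{-J}\ell$, are the \emph{end pieces}. The grid $\Gamma$ consists of the endpoints of all pieces.
\end{definition}

The grid has $O(|Z|J/\eta)$ points, each of polynomial bit length. The length of an inner piece is at most $\eta$ times its distance from $Z$.

\begin{lemma}[Rounding]\label{lem:round}
For every feasible predictor, there is a feasible predictor supported on $\Gamma$ with at least $1-3\delta/4$ times its payoff.
\end{lemma}

\begin{proof}
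For a pool $(p,\mu)$ and a point $P$ in the same cell as $p$, define
\begin{equation}\label{eq:rescale}
\mu_i^P=\mu_i\,\frac{\theta_i-p}{\theta_i-P}\ge0.
\end{equation}
The pool $(P,\mu^P)$ has the same residual as $(p,\mu)$ on every set of events. We modify each pool with $p\notin\Gamma$ as follows.

\xhdr{Case 1: $p$ lies in an inner piece}
Let $P$ be a random endpoint of the piece with $\Ex[P]=p$. Replace the pool by the two pools $(P,\mu^P)$, weighted by their probabilities. We have $\mu_i^P=\mu_i/(1+X_i)$, where $X_i=(p-P)/(\theta_i-p)$ has mean zero and $|X_i|\le\eta\le1/2$. Hence
\[
\mu_i\le\Ex[\mu_i^P]\le(1+2\eta^2)\mu_i.
\]
In particular, the payoff does not decrease. For a group with $\mu(S)>0$, let $\bar X$ be the $\mu$-weighted average of the $X_i$ over $S$. Jensen's inequality gives $\mu^P(S)\ge\mu(S)/(1+\bar X)$. The residual is unchanged, so the cost is multiplied by at most
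\[
\Ex[(1+\bar X)^{t-1}]\le\Ex[e^{(t-1)\bar X}]\le1+t^2\eta^2.
\]

\xhdr{Case 2: $p$ lies in an end piece and $\eps>0$}
Move the pool to the adjacent point of $Z$, keeping its masses. The payoff does not decrease. The cost on $S$ increases by at most $t2^{-J}\mu(S)\le t\eta^2\eps^t\mu(S)$.

\xhdr{Case 3: $p$ lies in an end piece and $\eps=0$}
Let the piece have endpoints $z\in Z$ and $P\notin Z$. Replace the pool by $(P,\mu^P)$, so that the group residuals remain zero. Events with $\theta_i=z$ lose mass. Give this lost mass the truthful prediction $z$, where its utility is at least what it was. Every other event has $|\theta_i-P|\ge\Delta/2$, so its mass is multiplied by a factor in $[1-\eta^2,1+\eta^2]$.

\medskip
Integrate over $p$ and merge the pools at each grid point. The total masses are at most $(1+2t^2\eta^2)\lambda$. The total cost on $S$ is at most $(1+2t^2\eta^2)\eps^t\lambda(S)$. The payoff is at least $1-\eta^2$ times the original. Divide all masses by $1+2t^2\eta^2$ and predict the remainder truthfully. The result is feasible, and it keeps a fraction at least $1-3t^2\eta^2\ge1-3\delta/4$ of the payoff.
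\end{proof}

\subsection{Proof of Theorem~\ref{thm:fptas}}

We use the following result of \citet[Chapter 6]{GLS88}. Suppose a feasible, bounded linear program in nonnegative variables has polynomially many variables, constraints of polynomial bit length, and a separation oracle. Then, with polynomially many oracle calls and polynomial further time, one can find an optimal vertex, and an optimal dual solution supported on the constraints that the oracle returned.

\begin{proof}
If $\eps=0$ we may take $t=1$. If $t=1$, let $\psi(r)=r$. Otherwise let $D=\lceil4t/(\delta\eps^t)\rceil$, and let $\psi$ be the piecewise linear interpolation of $r^t$ at the multiples of $1/D$ in $[0,1]$. In both cases $\psi$ is convex and increasing, and $r^t\le\psi(r)\le r^t+\delta\eps^t/4$.

Replace $\cost_S$ by its upper bound $\overline\cost_S=\mu(S)\psi(|R_S|/\mu(S))$. A list of pools that meets the budgets with these costs gives a feasible predictor. Conversely, the pools of Lemma~\ref{lem:round} meet them after division by $1+\delta/4$. So the best such list on $\Gamma$ has payoff at least $(1-\delta)\OPT$.

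To compute it, define for each $p\in\Gamma$ the polytope
\[
Q_p=\big\{(\mu,c)\in\R^n_{\ge0}\times\R^{\G}:\ \mu([n])=1,\ \ \overline\cost_S(p,\mu)\le c_S\le1\ \text{ for all }S\in\G\big\}.
\]
The function $\overline\cost_S$ is a maximum of linear forms in $\mu$, one for each piece of $\psi$ and each sign of $R_S$. These forms have polynomial bit length, and a maximal one is found by locating $|R_S|/\mu(S)$ among the pieces. So we can optimize over $Q_p$ in polynomial time, and its vertices have polynomial bit length.

The best list solves a linear program that puts nonnegative weights on the vertices of the polytopes $Q_p$, subject to $n$ supply constraints and $|\G|$ budget constraints. Its dual is
\begin{align*}
\min_{a,b\ge0}\quad&\sum_i\lambda_ia_i+\sum_{S\in\G}\eps^t\lambda(S)b_S\\
\text{s.t.}\quad&a\cdot\mu+b\cdot c\ge\sum_iU_i(p)\mu_i\qquad\text{for all }p\in\Gamma\text{ and all vertices }(\mu,c)\text{ of }Q_p.
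\end{align*}
This program has $n+|\G|$ variables. It is separated by one linear optimization over each $Q_p$. The cited result therefore gives an optimal list in time $|\Gamma|\cdot\poly(|\mathcal I|,t,\log(1/\delta))$. Since $|\Gamma|=O(|Z|Jt\delta^{-1/2})$, the theorem follows.
\end{proof}

\subsection{Two Expected Outcomes}

We finish by showing that the three expected outcomes in the zero-budget case of Theorem~\ref{thm:finite} are necessary.

\begin{proposition}\label{prop:two}
Suppose $|\Theta|\le2$, and $t=1$ or $\eps=0$. Then some optimal predictor is supported on $Z$, and one can be computed in polynomial time.
\end{proposition}

\begin{proof}
We may take $t=1$. Let $a=\min\Theta$ and $b=\max\Theta$, and consider a pool $(p,\mu)$ with $p$ in a cell. If the cell lies outside $[a,b]$, move the pool to the endpoint nearer to $[a,b]$. All terms of each residual have the same sign and shrink, so no cost increases.

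Otherwise let $P$ be a random endpoint of the cell with mean $p$. Give event $i$ mass $\mu_i\frac{P-a}{p-a}$ at $P$ if $\theta_i=b$, and mass $\mu_i\frac{b-P}{b-p}$ if $\theta_i=a$. Expected masses are preserved. Every residual is multiplied by
\[
\frac{(P-a)(b-P)}{(p-a)(b-p)},
\]
which is nonnegative and has mean at most $1$ by concavity. So again no cost increases.

In both cases the payoff does not decrease, by upper semicontinuity. Optimizing over predictors supported on $Z$ is a linear program of polynomial size.
\end{proof}

\end{document}
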